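\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}

\title{Equilibrium Price of Carbon Allowances Without Resale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the allowance price in a market with a continuum of enterprises that abate at quadratic cost, face independent Brownian emission shocks, and may buy allowances at any time but never sell them. Allowances are auctioned at a smooth positive rate. Under a condition on the initial positions that covers identical enterprises, we prove that a competitive equilibrium exists and that its price is unique. Unless the price vanishes identically, the price and the purchase boundary are smooth inside the period, the price grows strictly faster than the discount rate, and it climbs to the penalty at the compliance date $T$, however large the penalty is. Under a hard cap it blows up like $(T-t)^{-1/2}$, with a constant that we identify. For identical enterprises under a hard cap below expected emissions, we compute the cost of forbidding resale to leading order in small emission volatility. Finally, with a common shock and a finite penalty, we prove existence, uniqueness of the price, and strict growth of the expected discounted price.
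\end{abstract}

\section{Introduction}

Carbon markets have become a principal instrument of climate policy in the European Union, in China and elsewhere. A regulator issues a limited number of allowances, and each enterprise must cover its emissions with them at a compliance date. Two mathematical questions arise. How should an enterprise act at a given price, and what price do these actions produce? Whether the market reduces emissions cheaply depends on the second answer.

When allowances are freely traded, that answer is classical. Montgomery \cite{Mon} shows that the equilibrium minimizes the total abatement cost. Rubin \cite{Rub} and Schennach \cite{Sch} obtain Hotelling's rule: while allowances are banked, their price grows at the discount rate. Carmona et al.\ \cite{CFH,CFHP} treat random emissions, and find that the discounted price is a martingale determined by a planner's problem. Frictions are studied by Stavins \cite{Sta} in a static model. In continuous time, Gomes and Sa\'ude \cite{GS}, Fujii and Takahashi \cite{FT}, Shrivats et al.\ \cite{SFJ} and A\"id and Biagini \cite{AB} construct market-clearing prices when agents trade at a finite rate with a strictly convex cost. Borri et al.\ \cite{BLTW} examine trading frictions and demand pressure in the surrender month. A\"id et al.\ \cite{ACF} use singular controls to design a regulator's reserve, without modelling the price.

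Recently, Chen, Dong, Huang and Liang \cite{CDHL} answered the first question for an enterprise that can abate and buy at any time but is not allowed to sell. Their price is a given geometric Brownian motion. Its growth rate $\mu$ is assumed to exceed the discount rate $r$, since otherwise nothing is gained by buying early. However, $\mu>r$ is just what the classical equilibrium theory excludes. It is therefore natural to ask whether a market made of such enterprises produces a price that grows this fast, how that price behaves, and how much the ban on selling costs. The difficulty is that demand is a boundary local time, so the clearing condition cannot be solved for the price. One has instead a backward equation and a forward equation that share an unknown boundary, with singular terminal data.

In this paper we solve this equilibrium problem. Let $\frac m2a^2$ be the cost of abating at rate $a$, let $\nu$ be the volatility of the independent emission shocks, and let $\beta(t)>0$ be a smooth auction rate. The penalty per unit of shortfall at time $T$ is $\Pi\in(0,\infty]$, and $\Pi=\infty$ is a hard cap. Under condition \eqref{init} on the initial positions we prove the following.
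\begin{enumerate}
\item An equilibrium exists and its price $S$ is unique. If $S\not\equiv0$, the strategy is unique too, $S$ and the purchase boundary are $C^\infty$ on $(0,T)$, and
\[S'_t>rS_t\quad(0<t<T),\qquad \lim_{t\to T}S_t=\Pi\]
(Theorems \ref{exist} and \ref{unique}). Thus growth above the discount rate is a consequence of the ban on selling.
\item If $\Pi=\infty$ and $S\not\equiv0$, then as $t\to T$,
\[S_t\sim\frac{m\nu\kappa}{\sqrt{T-t}},\qquad\text{where}\quad\frac{2\kappa N(\kappa)}{N'(\kappa)}=\frac{\alpha}{\beta(T)}.\]
Here $N$ is the standard normal distribution function and $\alpha$ is the final mean abatement rate (Theorem \ref{spike}). With resale the price would stay bounded.
\item Suppose that $\Pi=\infty$ and that all enterprises start with the same shortfall, larger than the supply per enterprise. As $\nu\to0$, the ban raises the mean abatement cost by
\[m\nu^2e^{-rT}\log\Big(1+\frac{\alpha_0}{2\beta(T)}\Big)+O(\nu^4),\]
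where $\alpha_0$ is the final abatement rate with resale (Theorem \ref{cost}).
\end{enumerate}
These results concern a market without aggregate risk, in which the price is deterministic. With a common shock and $\Pi<\infty$, we prove existence, uniqueness of the price, and strict growth of $\E[e^{-rt}S_t]$ (Theorem \ref{common}).

Our method is to use the rank of an enterprise as the space variable, and to integrate in that variable the drifts of its position and of the time-reversed position. This gives two parabolic equations on a fixed interval, running in opposite directions, with the same diffusion coefficient. The time-reversed drift stays under control where the price blows up. Mass coordinates are classical for free boundary problems \cite{MPS}, and the pair of drifts is due to Nelson \cite{Nel}. Without abatement, our forward equation is the Stefan problem of the Atlas model, studied in various forms by Tang and Tsai \cite{TT}, Cabezas et al.\ \cite{CDSS}, Atar and Budhiraja \cite{AtB} and Jettkant \cite{Jet}. The profile in Lemma \ref{similar} is Neumann's similarity solution, also used in \cite{CDSS}, with time reversed. That the price equals the highest valuation in the population recalls Harrison and Kreps \cite{HK}. To our knowledge, the coupled problem and the results above are new.

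Section \ref{s2} formulates the equilibrium, derives the system and proves a verification theorem. Section \ref{s3} solves the system, and Section \ref{s4} establishes uniqueness. The two asymptotic formulas are proved in Section \ref{s5}. Section \ref{s6} treats aggregate risk.

\section{Preliminaries}\label{s2}

The market consists of a unit mass of enterprises with independent shocks. We describe one of them and identify market totals with expectations. The only seller is the regulator.

\subsection{Problem Formulation}

Fix $m,\nu,T>0$, $r\ge0$, $\Pi\in(0,\infty]$ and a positive function $\beta\in C^\infty([0,T])$. Let $Z$ be a Brownian motion, let the initial shortfall $\xi$ be independent of $Z$, and let $(\F_t)$ be the augmented filtration they generate. Except in Section \ref{s6}, we assume that the quantile function $\chi$ of $\xi$ satisfies
\begin{equation}\label{init}
\chi\text{ is locally Lipschitz on }(0,1],\qquad z\chi'(z)\text{ is bounded}.
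\end{equation}
This holds if $\xi$ is constant, or if it lives on a bounded interval with a density bounded away from zero. We fix $c>0$ with $c\le2\min\beta$ and $cz\chi'(z)\le\nu^2$. For constant $\xi$ we take $c=2\min\beta$.

A \emph{strategy} is a pair $(a,b)$. The abatement rate $a\ge0$ is progressively measurable with $\E\int_0^Ta^2dt<\infty$. The cumulative purchase $b$ is adapted, right-continuous and nondecreasing, with $b_{0-}=0$, $b_T=b_{T-}$ and $\E b_T<\infty$. As in \cite{CDHL}, the excess of emissions over allowances is
\begin{equation}\label{state}
X_t=\xi+\nu Z_t-\int_0^ta_s\,ds-b_t .
\end{equation}
The cost of abatement and penalties, and the total cost at price $S$, are
\[
K(a,b)=\E\Big[\int_0^Te^{-rt}\frac m2a_t^2\,dt+e^{-rT}\Pi X_T^+\Big],\qquad
J_S(a,b)=K(a,b)+\E\int_{[0,T)}e^{-rt}S_t\,db_t,
\]
with $\infty\cdot0=0$. Thus $J_S$ is the cost of \cite{CDHL}, with the penalty as terminal price.

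\begin{definition}\label{eq}
Put $\bar b_t=\E b_t$. A strategy is \emph{feasible} if $d\bar b_t\le\beta(t)\,dt$. An \emph{equilibrium} consists of a continuous price $S:[0,T)\to[0,\infty)$ and a strategy $(a,b)$ such that
\begin{enumerate}
\item $(a,b)$ minimizes $J_S$ over all strategies, and the minimum is finite;
\item $(a,b)$ is feasible, and $d\bar b_t=\beta(t)\,dt$ on $\{S>0\}$.
\end{enumerate}
\end{definition}

\noindent\textbf{Notation.} The letter $C$ denotes constants whose value may change. We write $D=(0,1)\times(0,T)$, $p=\Pi/m$, and
\[
B=\int_0^T\beta\,dt,\qquad R=\int_0^Te^{-r(T-t)}dt,\qquad \alpha_0=\frac{(\E\xi-B)^+}{R},
\]
\[
\alpha_*=\frac{(\E\xi+\nu^2/c)^+}{R},\qquad k_*=(1+rT)\alpha_*+2\max\beta,\qquad\theta=\theta(t)=\frac{c\sqrt{T-t}}{2\nu}.
\]
The function $I=N'\circ N^{-1}$ satisfies $II''=-1$, $I(z)\le C\sqrt z$ and $\int_0^{1/2}dz/I=\infty$.

For comparison, suppose that $\Pi=\infty$ and resale is free. Then only the aggregate constraint $\E\int_0^Ta\,dt\ge\E\xi-B$ matters. By the Cauchy--Schwarz inequality the least abatement cost is
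\begin{equation}\label{K0}
K_0=\tfrac m2e^{-rT}R\,\alpha_0^2 .
\end{equation}
It is attained by $a_t=\alpha_0e^{-r(T-t)}$, whose marginal cost $m\alpha_0e^{-r(T-t)}$ is Hotelling's price.

\subsection{HJB Variational Inequality and the Rank System}

The following derivation is only motivation, since the proofs go in the reverse direction. For a deterministic price, the variational inequality of \cite{CDHL} for the value function $\Phi$ reads
\[
\max\Big\{-\Phi_t-\frac{\nu^2}2\Phi_{xx}+r\Phi+\frac1{2m}\Phi_x^2,\ \Phi_x-S_t\Big\}=0 .
\]
One expects the enterprise to abate at rate $u=\Phi_x/m$ and to buy on a boundary $x=\ell(t)$. Let $F(\cdot,t)$ be the distribution function of $X_t$. Then
\begin{equation}\label{euler}
\begin{cases}
u_t+\frac{\nu^2}2u_{xx}-uu_x=ru,\qquad F_t=\frac{\nu^2}2F_{xx}+uF_x,&x<\ell(t),\\[2pt]
u_x=0,\qquad F=1,\qquad\frac{\nu^2}2F_x=\beta(t),&x=\ell(t),
\end{cases}
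\end{equation}
and $S_t=mu(\ell(t),t)$. The last boundary condition is market clearing.

Take $z=F(x,t)$ as the space variable, and set $\rho=\nu^2F_x$, $G=\int_0^zu\,dz$ and $H=\rho+G$. The problem becomes
\begin{equation}\label{sys}
G_t+\LL G=rG,\qquad H_t-\LL H=rG\quad\text{in }D,\qquad\LL=\frac{\rho^2}{2\nu^2}\frac{\partial^2}{\partial z^2},
\end{equation}
where $\rho=H-G$, with the conditions
\begin{equation}\label{bc}
\begin{gathered}
G(0,t)=H(0,t)=0,\qquad G(1,t)=A(t):=\alpha e^{-r(T-t)},\\
H(1,t)=h(t):=A(t)+2\beta(t),\qquad G(z,T)=\big(\alpha-p(1-z)\big)^+\quad(z<1).
\end{gathered}
\end{equation}
Here $A(t)$ is the mean abatement rate and the constant $\alpha$ is unknown. The position of rank $z$ is recovered as
\begin{equation}\label{Y}
Y(z,t)=\E\xi-\int_0^t(A+\beta)\,ds+\int_0^1\frac{\nu^2y}{\rho(y,t)}\,dy-\int_z^1\frac{\nu^2}{\rho(y,t)}\,dy,
\end{equation}
and $\alpha$ is fixed by the requirement
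\begin{equation}\label{close}
Y(1-\alpha/p,T)\le0,\quad\text{with equality if }\alpha>0 .
\end{equation}
For $p=\infty$ we read $G(z,T)=0$ and $\alpha/p=0$. In that case $G$ is discontinuous at the corner $(1,T)$ unless $\alpha=0$.

\begin{definition}\label{sol}
A \emph{solution of the rank system} is a triple $(\alpha,G,H)$, with $0\le\alpha<p$, such that:
\begin{enumerate}
\item $G,H\in C^\infty((0,1]\times(0,T))$, $H$ is continuous on $[0,1]\times(0,T]$, and $G$ is continuous there except possibly at $(1,T)$;
\item $G$ is nonnegative and convex in $z$, and
\begin{gather}
cz\le\rho\le H\le k_*z+\nu I(z)/\sqrt t,\label{bd1}\\
G_z(1,t)\le\min\Big\{pe^{-r(T-t)},\ A(t)\Big(N(\theta)+\frac{N'(\theta)}\theta\Big)\Big\};\label{bd2}
\end{gather}
\item \eqref{sys}, \eqref{bc} and \eqref{close} hold, and $Y(z,0+)=\chi(z)$ for $0<z\le1$.
\end{enumerate}
\end{definition}

These conditions imply $G\le Az$, $G_z\ge0$ and $\alpha\le\alpha_*$.

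\subsection{Basic Properties and Verification}

Let $(\alpha,G,H)$ be a solution, and define
\[S_t=mG_z(1,t),\qquad P_t=e^{-rt}S_t,\qquad\ell(t)=Y(1,t).\]

\begin{lemma}\label{lemY}
The function $Y$ is continuous on $(0,1]\times[0,T]$. For $0<t<T$ it is smooth, $Y(0+,t)=-\infty$, and
\[Y_z=\frac{\nu^2}\rho,\qquad Y_t=-\frac12(H+G)_z,\qquad\int_0^1Y\,dz=\E\xi-\int_0^t(A+\beta)\,ds.\]
\end{lemma}
\begin{proof}
Continuity follows from $z/\rho\le1/c$, dominated convergence and the initial condition. The limit at $z=0$ follows from the upper bound in \eqref{bd1}, and the mean from Fubini's theorem. By \eqref{sys}, $\rho_t=\LL(H+G)$, that is,
\begin{equation}\label{cons}
(\nu^2/\rho)_t=-\tfrac12(H+G)_{zz}.
\end{equation}
Hence for $0<s<t<T$ the quantity $Y(z,t)-Y(z,s)+\frac12\int_s^t(H+G)_z(z,t')\,dt'$ does not depend on $z$. Integrate it over $(\varepsilon,1)$ and let $\varepsilon\to0$. Since $\frac12(H+G)$ equals $A+\beta$ at $z=1$ and $0$ at $z=0$, the quantity is zero. This gives $Y_t$ and the smoothness.
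\end{proof}

\begin{lemma}\label{lemS}
If $\alpha=0$, then $S\equiv0$. If $\alpha>0$, then $G_{zz}>0$ in $D$, and
\[S_t>mA(t),\qquad S_t'>rS_t\quad(0<t<T),\qquad\lim_{t\to T}S_t=\Pi.\]
\end{lemma}
\begin{proof}
The first assertion follows from $0\le G\le Az$. Let $\alpha>0$. The function $w=\LL G=rG-G_t$ is nonnegative, vanishes at $z=1$, and satisfies
\begin{equation}\label{w}
w_t+\LL w=(r+2\rho_t/\rho)\,w .
\end{equation}
If $w$ vanished at a point $(z_0,t_0)\in D$, the strong maximum principle would give $w=0$, and so $G=Az$, for $t_0\le t<T$. This is impossible because $G(\cdot,T)$ vanishes near $z=0$. Thus $G_{zz}>0$ and $G_z(1,t)>A(t)$. By Hopf's lemma, $S'-rS=-mw_z(1,t)>0$.

For $z<1$, convexity gives
\[G_z(1,t)\ge\frac{A(t)-G(z,t)}{1-z}\longrightarrow\min\Big\{\frac\alpha{1-z},p\Big\}\qquad(t\to T).\]
Letting $z\to1$ and using \eqref{bd2}, we obtain $S_t\to\Pi$.
\end{proof}

In particular, $P$ is nondecreasing, $S$ extends continuously to $t=0$, and $S_t\le C/\sqrt{T-t}$ by \eqref{bd2}.

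For $0<t<T$, let $F(\cdot,t)$ be the inverse of $Y(\cdot,t)$, extended by $1$ for $x\ge\ell(t)$. Set $u(x,t)=G_z(F(x,t),t)$. Then $u$ is continuous and nondecreasing in $x$, and $0\le u\le S/m$. For $x\le\ell(t)$, Lemma \ref{lemY} gives
\[F_x=\rho/\nu^2,\qquad F_{xx}=\rho\rho_z/\nu^4,\qquad F_t=(\tfrac12\rho_z+u)F_x,\]
and therefore
\[u_t+\tfrac{\nu^2}2u_{xx}-uu_x=(G_t+\LL G)_z=ru .\]
Also $G_{zz}(1,t)=0$, because $A'=rA$. So $(u,F,\ell)$ is a smooth solution of \eqref{euler}.

\begin{lemma}\label{lemX}
There is a unique continuous adapted pair $(X^*,b^*)$, with $b^*$ nondecreasing and $b_0^*=0$, such that
\[X_t^*=\xi+\nu Z_t-\int_0^tu(X_s^*,s)\,ds-b_t^*\le\ell(t),\qquad\int_0^T(\ell-X^*)\,db^*=0.\]
The quantile function of $X^*_t$ is $Y(\cdot,t)$. With $a_t^*=u(X_t^*,t)$, the pair $(a^*,b^*)$ is a strategy, $\E a^*_t=A(t)$, and $\E b_t^*=\int_0^t\beta\,ds$. The process $Q_t=me^{-rt}a_t^*$ is a martingale on $[0,T)$, with $0\le Q\le P$ and $(P-Q)\,db^*=0$.
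\end{lemma}
\begin{proof}
\textbf{Step 1.} For a continuous path $f$ with $f(0)\le\ell(0)$, let $\Gamma f(t)=f(t)-\max_{s\le t}(f(s)-\ell(s))^+$. Since $0\le u\le S/m\in L^1(0,T)$, the map $X\mapsto\Gamma(f-\int_0^\cdot u(X_s,s)\,ds)$ is continuous on $C([0,T])$ with relatively compact range. Schauder's theorem gives a fixed point. Two solutions satisfy $d(X-X')^2\le0$, because $u$ is monotone and the reflection acts only at $\ell$. So the solution is unique and nonanticipating, and by compactness it depends continuously on $f$. We take $f=\xi+\nu Z$, noting that $\xi\le\chi(1)=\ell(0)$.

\textbf{Step 2.} Let $\tilde F(x,t)=\PP(X_t^*\le x)$. On compact subintervals of $(0,T)$, the process $\ell-X^*$ is a reflected Brownian motion with bounded drift. By Girsanov's theorem $X_t^*$ has no atoms. Hence $\tilde F$ is continuous for $0<t<T$, and it equals $1$ at $x=\ell(t)$.

Let $\phi$ be a test function on $\{x<\ell(t),\,0<t<T\}$. It\^o's formula for $\int_{X_t^*}^\infty\phi(y,t)\,dy$ contains no $db^*$ term. Taking expectations gives $\tilde F_t=\frac{\nu^2}2\tilde F_{xx}+u\tilde F_x$ in distributions, hence classically.

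Now fix $(x,t)$ with $x<\ell(t)$, and run the diffusion $\hat X_s$, $0\le s\le t$, from $x$ with volatility $\nu$ and bounded drift $u(\cdot,t-s)$. The process $(F-\tilde F)(\hat X_s,t-s)$, stopped at the boundary, is a bounded martingale, and it vanishes at the boundary. If the boundary is not reached, it tends to zero as $s\to t$. Indeed, both distributions converge weakly to the law of $\xi$, and $\hat X_t$ is almost surely not an atom of that law. Thus $\tilde F=F$. The statement for $t=T$ follows by continuity.

\textbf{Step 3.} We now have $\E a_t^*=\int_0^1G_z\,dz=A(t)$ and $\E(a_t^*)^2\le A(t)S_t/m$, which is integrable. The mean in Lemma \ref{lemY} gives $\E b_t^*=\int_0^t\beta\,ds$. By \eqref{euler} and It\^o's formula, $Q$ is a local martingale on $(0,T)$. It lies between $0$ and $P$, so it is a martingale and extends to $t=0$. Finally, $Q=P$ when $X^*=\ell$.
\end{proof}

For later use we allow a shift of the initial position. Let $J_S^\delta$ be the cost when $\xi$ is replaced by $\xi+\delta$ in \eqref{state}.

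\begin{theorem}[Verification]\label{verif}
Let $\delta\in\mathbb R$, and let $(a,b)$ be a strategy with state $X$ started from $\xi+\delta$. Then
\begin{equation}\label{gap}
\begin{aligned}
J_S^\delta(a,b)-J_S(a^*,b^*)\ge{}&me^{-rT}\alpha\delta+\frac m2\E\int_0^Te^{-rt}(a-a^*)^2dt\\
&+\E\int_{[0,T)}(P-Q)\,db+e^{-rT}\Pi\,\E[X_T^+;X_T^*<0].
\end{aligned}
\end{equation}
In particular, $(S,a^*,b^*)$ is an equilibrium.
\end{theorem}
\begin{proof}
If $\alpha=0$ or $\Pi=\infty$, then $X_T^*\le\ell(T)\le0$ by \eqref{close}. So $J_S(a^*,b^*)$ is always finite. It vanishes if $\alpha=0$, and then \eqref{gap} is obvious. Assume that $\alpha>0$ and $J_S^\delta(a,b)<\infty$.

Let $t<T$. We have $\int_0^t(a-a^*)\,ds+b_t-b_t^*=X_t^*-X_t+\delta$. Since $Q$ is a bounded martingale on $[0,t]$ and $(P-Q)\,db^*=0$,
\begin{equation}\label{id}
\begin{aligned}
&\E\int_0^te^{-rs}\frac m2\big(a^2-(a^*)^2\big)ds+\E\int_{[0,t]}P\,d(b-b^*)\\
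&\qquad=\frac m2\E\int_0^te^{-rs}(a-a^*)^2ds+\E\int_{[0,t]}(P-Q)\,db+\E[Q_t(X_t^*-X_t+\delta)].
\end{aligned}
\end{equation}
Here $\E Q_t=me^{-rT}\alpha$. Integration by parts gives
\[\E[Q_tX_t^*]=me^{-rt}\int_0^1G_zY\,dz=me^{-rt}\Big(A(t)\ell(t)-\int_0^1\frac{\nu^2G}\rho\,dz\Big),\]
and $0\le G/\rho\le\alpha/c$. Let $t\to T$ and use \eqref{bc} and \eqref{close}. The limit is $0$ if $p=\infty$, and it is $me^{-rT}p\int_{1-\alpha/p}^1Y(z,T)\,dz$ otherwise. In both cases it equals $e^{-rT}\Pi\,\E(X_T^*)^+$.

Next, $X_t=X_T+\int_t^Ta\,ds+b_T-b_t-\nu(Z_T-Z_t)$. Since $0\le Q\le P$ and $P$ is nondecreasing,
\[\E[Q_tX_t]\le\E[Q_tX_T^+]+P_t\sqrt{T-t}\,\Big(\E\int_t^Ta^2ds\Big)^{1/2}+\E\int_{(t,T)}P\,db .\]
The last two terms tend to zero, because $P_t\sqrt{T-t}$ is bounded and the cost is finite. If $\Pi=\infty$, then $X_T^+=0$. If $\Pi<\infty$, then $Q_t\le e^{-rT}\Pi$. Moreover $G_z(z,t)\to0$ for $z<1-\alpha/p$ by convexity, so $Q_t\to0$ on $\{X_T^*<0\}$. In both cases
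\[\limsup_{t\to T}\E[Q_tX_t]\le e^{-rT}\Pi\,\E[X_T^+;X_T^*\ge0].\]
Letting $t\to T$ in \eqref{id} and adding the penalties proves \eqref{gap}. The case $\delta=0$ gives optimality, and the market clears by Lemma \ref{lemX}.
\end{proof}

\section{Existence of the Solution}\label{s3}

If $\rho$ is continuous and $cz\le\rho\le Mz$, then in the variable $y=\log z$ we have $\LL=\gamma(\partial_{yy}-\partial_y)$. The coefficient $\gamma=\rho^2/(2\nu^2z^2)$ is continuous and lies between two positive constants. We use the following standard facts for linear equations with this principal part on the half-line $y<0$; see \cite[Chapters IV and VII]{Lie}.
\begin{itemize}
\item For a bounded right side and bounded continuous Cauchy--Dirichlet data, there is a unique bounded continuous solution in $\bigcap_{q<\infty}W^{2,1}_{q,loc}$, and the comparison principle holds.
\item On a compact subset of the closed domain, the modulus of continuity of the solution depends only on nearby bounds for $\gamma$, $1/\gamma$, the right side and the solution, and on the nearby modulus of the data. It is of H\"older type if that of the data is (the Krylov--Safonov estimate).
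\item The Schauder estimates hold locally, up to $y=0$.
\end{itemize}
By uniqueness and the local $W^{2,1}_q$ estimates, the solution is stable under locally uniform convergence of coefficients and data with common bounds.

\subsection{The Approximating System}

In this subsection $p<\infty$, and the initial condition is replaced by $\rho(z,0)=\rho_0(z)$. We assume that $\rho_0$ is continuous, $cz\le\rho_0\le M_0z$ for some $M_0$, and $\rho_0(1)=2\beta(0)$.

\begin{lemma}\label{lin}
Let $\rho\in C(\bar D)$ be given with $cz\le\rho\le Mz$, and let $0\le\alpha<p$. The solution $G$ of the first equation in \eqref{sys} with the data \eqref{bc} is convex in $z$, and
\[\max\big\{A(t)g(z,t),\ A(t)-pe^{-r(T-t)}(1-z)\big\}\le G\le A(t)z,\]
where $g=N\big(\frac{\log z}{2\theta}-\theta\big)+zN\big(\frac{\log z}{2\theta}+\theta\big)$.
\end{lemma}
\begin{proof}
We may assume $\alpha>0$. Preservation of convexity is well known (see \cite{JT}), and we recall the argument. Suppose first that $\gamma$ is smooth in $(y,t)$ with bounded derivatives, and replace the terminal datum by a smooth convex function that agrees with it near $z=0$ and $z=1$. Then $w=\LL G$ is a bounded solution of \eqref{w}. It vanishes at $z=1$ and is nonnegative at $t=T$, so $w\ge0$. The general case follows by stability.

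The two affine functions in the statement solve the equation, so those bounds follow by comparison. The function $g$ is the probability that a driftless geometric Brownian motion with volatility $c/\nu$, started at $z$, reaches $1$ within time $T-t$. Hence $\frac{c^2z^2}{2\nu^2}g_{zz}=-g_t\ge0$. Since $\rho\ge cz$, the function $Ag$ is a subsolution. It equals $G$ at $z=1$, vanishes at $t=T$ for $z<1$, and is at most $\alpha=G(1,T)$ near the corner. So $Ag\le G$.
\end{proof}

\begin{lemma}\label{fix}
There are $\alpha\in[0,p)$, with $\alpha\le\alpha_*$, and $G,H\in C(\bar D)\cap C^\infty((0,1]\times(0,T))$ satisfying \eqref{sys}, \eqref{bc}, \eqref{close}, \eqref{bd2} and $\rho(\cdot,0)=\rho_0$. Moreover $G$ is nonnegative and convex in $z$, and $\rho\ge cz$.
\end{lemma}
\begin{proof}
Let $M=M_0+k_*$ and $\mathcal K=\{\rho\in C(\bar D):cz\le\rho\le Mz\}$. For $\rho\in\mathcal K$, the value $Y(1-\alpha/p,T)$ given by \eqref{Y} is continuous and strictly decreasing in $\alpha$, and it tends to $-\infty$ as $\alpha\to p$. So \eqref{close} determines a unique $\alpha\in[0,p)$. This number depends continuously on $\rho$ and is at most $\alpha_*$.

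With this $\alpha$, take $G$ from Lemma \ref{lin}. Then solve the linear equation for $H$ with $H(1,t)=h(t)$ and $H(\cdot,0)=\rho_0+G(\cdot,0)$. The function $\tilde\rho=H-G$ satisfies
\[\tilde\rho_t-\LL\tilde\rho=2\LL G\ge0,\qquad\tilde\rho(1,t)=2\beta(t),\qquad\tilde\rho(\cdot,0)=\rho_0 .\]
Hence $\tilde\rho\ge cz$. Since $0\le G\le\alpha_*z$, comparison also gives
\[\tilde\rho\le H\le(M_0+2\max\beta+\alpha_*+r\alpha_*t)z\le Mz .\]
Thus $\rho\mapsto\tilde\rho$ maps $\mathcal K$ into itself. The functions $G$, and then the functions $H$, are equicontinuous. This follows from the linear estimates away from $z=0$, and from the bound $Mz$ near $z=0$. The map is continuous by stability, so Schauder's theorem gives a fixed point.

At the fixed point, $\rho=H-G$ is locally H\"older continuous in $(0,1]\times(0,T)$. Repeated use of the Schauder estimates in both equations gives smoothness there. Finally, \eqref{bd2} follows from Lemma \ref{lin}, since $g(1,t)=1$ and $g_z(1,t)=N(\theta)+N'(\theta)/\theta$.
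\end{proof}

The next estimate does not depend on $M_0$ or $p$.

\begin{lemma}\label{upper}
The solution in Lemma \ref{fix} satisfies $H\le k_*z+\nu I(z)/\sqrt t$.
\end{lemma}
\begin{proof}
Let $\bar H=(2\max\beta+\alpha_*+r\alpha_*t)z+\nu I(z)/\sqrt t$. Then $H\le\bar H$ at $z=0$ and $z=1$. Since $H$ is continuous on $\bar D$, we also have $\limsup_{t\to0}\max_z(H-\bar H)\le0$. Suppose that for some $\varepsilon>0$ and $T'<T$ the function $H-\bar H-\varepsilon t$ has a positive maximum on $[0,1]\times(0,T']$. At that point
\[\rho>\bar H-G\ge\frac{\nu I}{\sqrt t},\qquad H_{zz}\le\bar H_{zz}=-\frac\nu{I\sqrt t}.\]
Therefore
\[H_t=\LL H+rG\le-\frac{\nu I}{2t^{3/2}}+r\alpha_*z=\bar H_t,\]
which contradicts $H_t\ge\bar H_t+\varepsilon$.
\end{proof}

\subsection{The Limit of the Approximations}

\begin{theorem}[Existence]\label{exist}
Assume \eqref{init}, and let $\Pi\in(0,\infty]$. The rank system has a solution, and $(S,a^*,b^*)$ is an equilibrium. If $\alpha=0$, then $S\equiv0$. If $\alpha>0$, which is the case whenever $\E\xi\ge B$, then:
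\begin{enumerate}
\item $S,\ell\in C^\infty(0,T)$, and each enterprise buys the least amount that keeps $X^*\le\ell$;
\item $S'>rS$ on $(0,T)$, and $S_t\to\Pi$ as $t\to T$;
\item $1<S_t/(m\alpha e^{-r(T-t)})\le N(\theta)+N'(\theta)/\theta$ on $(0,T)$;
\item the fraction of enterprises that pay the penalty is $m\alpha/\Pi$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1.} Choose continuous functions $\omega_n:[0,1]\to(0,\nu^2/c]$ with $\omega_n(1)=\nu^2/(2\beta(0))$ and $\omega_n\to z\chi'$ almost everywhere. Apply Lemma \ref{fix} with $\rho_0=\nu^2z/\omega_n$ and $p_n=\min\{p,n\}$, and call the result $(\alpha_n,G_n,H_n)$.

The bounds \eqref{bd1} hold for every $n$. So the equations are uniformly parabolic on compact subsets of $(0,1]\times(0,T]$, uniformly in $n$. By the linear estimates, along a subsequence, $\alpha_n\to\alpha$ and $(G_n,H_n)\to(G,H)$ in $C^\infty_{loc}((0,1]\times(0,T))$. The terminal data converge locally uniformly on $[0,1)$, so we may also assume that $G_n$ converges locally uniformly on $([0,1]\times(0,T])\setminus\{(1,T)\}$.

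The equation for $H_n$ runs forward in time, has a bounded right side, and has uniformly smooth data at $z=1$. So we may assume that $H_n$ converges locally uniformly on all of $[0,1]\times(0,T]$, including the corner. Properties 1 and 2 of Definition \ref{sol} follow, and so do \eqref{sys} and \eqref{bc}.

\textbf{Step 2.} By dominated convergence, $Y_n(\cdot,T)\to Y(\cdot,T)$ locally uniformly on $(0,1]$. By \eqref{bd1}, $Y_n(z,T)\to-\infty$ as $z\to0$, uniformly in $n$. So \eqref{close} keeps $1-\alpha_n/p_n$ away from zero. Hence $\alpha<p$, and \eqref{close} passes to the limit.

\textbf{Step 3.} Let $\phi\in C_c^\infty(0,1)$. By \eqref{cons} and \eqref{bd1},
\[\Big|\int_0^1\phi\Big(\frac{\nu^2}{\rho_n(z,t)}-\frac{\omega_n}z\Big)dz\Big|=\frac12\Big|\int_0^t\!\!\int_0^1\phi''(H_n+G_n)\,dz\,ds\Big|\le C(\phi)\sqrt t .\]
Let $n\to\infty$ and then $t\to0$. The uniformly bounded functions $\nu^2z/\rho(z,t)$ therefore converge weakly-$*$ in $L^\infty(0,1)$ to $z\chi'$. Since $\int_0^1z\chi'\,dz=\chi(1)-\E\xi$, formula \eqref{Y} gives $Y(z,0+)=\chi(z)$.

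Thus we have a solution. If $\E\xi\ge B$ and $\alpha=0$, then \eqref{Y} gives $Y(1,T)>0$, contrary to \eqref{close}. The other assertions follow from Lemmas \ref{lemY}--\ref{lemX}, Theorem \ref{verif}, \eqref{close} and \eqref{bd2}.
\end{proof}

\section{Uniqueness of the Equilibrium}\label{s4}

We now compare the constructed equilibrium with an arbitrary one, whose strategy need not be of barrier type. First we record the optimality conditions of an enterprise.

\begin{lemma}\label{foc}
Let $(a,b)$ minimize $J_{\tilde S}$ with finite cost, and put $\tilde P_t=e^{-rt}\tilde S_t$. Suppose that $me^{-rt}a_t$ agrees almost everywhere with a continuous martingale $Q$ that is bounded on each $[0,t]$, $t<T$. Then for every $t<T$,
\[\tilde P_t\ge Q_t\quad\text{a.s.},\qquad\E\int_{[0,t]}\tilde P\,db\le\E\int_{[0,t]}Q\,db.\]
\end{lemma}
\begin{proof}
Competitors may be allowed negative abatement, since passing to its positive part lowers both the abatement cost and $X_T$. Fix $t'\in(t,T)$. We use two perturbations that leave $X_T$ unchanged.

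First, on an event $\Lambda\in\F_t$, buy $\varepsilon$ more at time $t$ and lower $a$ by $\varepsilon/(t'-t)$ on $(t,t')$. Letting $\varepsilon\to0$ gives $\E[\tilde P_t;\Lambda]\ge\E[Q_t;\Lambda]$.

Second, replace $b_s$ by $b_s-\varepsilon(b_{s\wedge t}\wedge n)$ and raise $a$ by $\varepsilon(b_t\wedge n)/(t'-t)$ on $(t,t')$. Letting $\varepsilon\to0$ gives
\[\E\int_{[0,t]}\tilde P\,d(b\wedge n)\le\E[Q_t(b_t\wedge n)]=\E\int_{[0,t]}Q\,d(b\wedge n).\]
Now let $n\to\infty$.
\end{proof}

\begin{theorem}[Uniqueness]\label{unique}
Assume \eqref{init}. The strategy $(a^*,b^*)$ minimizes $K$ among feasible strategies. Every equilibrium $(\tilde S,a,b)$ has $\tilde S=S$ and $a=a^*$ almost everywhere. If $\alpha>0$, it also has $b=b^*$.
\end{theorem}
\begin{proof}
\textbf{Step 1.} For a feasible strategy,
\[K(a,b)-K(a^*,b^*)=J_S(a,b)-J_S(a^*,b^*)+\int_0^TP\,(\beta\,dt-d\bar b)\ge0 .\]
This proves the first assertion. If $(\tilde S,a,b)$ is an equilibrium, then $b$ and $b^*$ both cost $\int_0^T\tilde P\beta\,dt<\infty$ at the price $\tilde S$. Optimality gives $K(a,b)\le K(a^*,b^*)$. So the last integral vanishes, and so do all terms in \eqref{gap} with $\delta=0$. In particular $a=a^*$.

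\textbf{Step 2.} The essential supremum of $Q_t$ is $P_t$ for $0<t<T$, because $F(X_t^*,t)$ is uniformly distributed. Lemma \ref{foc} therefore gives $\tilde P\ge P$, and also
\[\int_0^t\tilde P\beta\,ds=\E\int_{[0,t]}\tilde P\,db\le\E\int_{[0,t]}Q\,db\le\int_0^tP\beta\,ds.\]
Hence $\tilde S=S$.

\textbf{Step 3.} Let $\alpha>0$. Then $P>0$, and $Q_t<P_t$ whenever $X_t^*<\ell(t)$ and $0<t<T$. Step 1 now gives three facts: $\E b_t=\E b_t^*$; $b$ does not increase while $X^*<\ell$; and $X_T\le0$ on $\{X_T^*<0\}$.

Fix $s\in(0,T)$ and $\varepsilon>0$, and consider the event
\[\Lambda=\{X^*<\ell\text{ on }[s,T],\ -\varepsilon<X_T^*<0\}.\]
Almost surely $X_s^*<\ell(s)$, and $\ell(T)\ge0$. So the paths from $X_s^*$ that are described by $\Lambda$ form a nonempty open set. Each such path solves the reflected equation for a suitable continuous driving path. The solution depends continuously on the driving path, and Wiener measure has full support. Thus $\PP(\Lambda\mid\F_s)>0$ almost surely.

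On $\Lambda\cap\{b_s<b_s^*-\varepsilon\}$ we would have $X_T=X_T^*+b_s^*-b_s>0>X_T^*$. This intersection is therefore null, and so is $\{b_s<b^*_s-\varepsilon\}$. Hence $b_s\ge b_s^*$ almost surely. Since the means agree, $b=b^*$.
\end{proof}

\section{Asymptotic Results}\label{s5}

In this section the cap is hard, that is, $\Pi=\infty$. Then $\rho(z,T)=H(z,T)$ for $z<1$, and \eqref{close} reads
\begin{equation}\label{alpha}
R\alpha=\Big(\E\xi-B+\nu^2\int_0^1\frac z{H(z,T)}\,dz\Big)^+ .
\end{equation}
In particular $\alpha_0\le\alpha\le\alpha_0+\nu^2/(cR)$. Both theorems below rest on the good behavior of $H$ up to time $T$.

\begin{lemma}\label{lemH}
The derivative $H_z(1,t)$ is bounded on $[T/2,T)$. Moreover, for each $x\in\mathbb R$ there is $C$ such that, for every constant $\xi\le x$ and every $\nu\le1$,
\[|H(z,T)-h(T)z|\le C\nu^2\sqrt z.\]
\end{lemma}
\begin{proof}
The function $\Theta=H-h(t)z$ is continuous on $[0,1]\times[T/2,T]$ and vanishes at $z=0$ and $z=1$. With $C_1=2r\alpha_*+2\max|\beta'|$ and $\lambda=c^2/(8\nu^2)$, we have
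\[|\Theta_t-\LL\Theta|=|rG-h'z|\le C_1z,\qquad\LL\sqrt z\le-\lambda\sqrt z .\]
By \eqref{bd1}, $|\Theta(z,T/2)|\le C_2\sqrt z$. Also $\Theta(\cdot,T/2)$ is smooth near $z=1$. The maximum principle gives both
\[|\Theta|\le C(\nu)(\sqrt z-z)\qquad\text{and}\qquad|\Theta|\le\big(C_1/\lambda+C_2e^{-\lambda(t-T/2)}\big)\sqrt z .\]
The first bound controls $H_z(1,t)$. For constant $\xi\le x$ and $\nu\le1$, the number $c=2\min\beta$ is fixed and $C_1,C_2$ are uniformly bounded. So the second bound gives the other claim.
\end{proof}

\subsection{The Price Near the Compliance Date}

For $\alpha,\beta_1>0$, let $\kappa(\alpha,\beta_1)$ be the positive root of
\begin{equation}\label{kappa}
\frac{2\kappa N(\kappa)}{N'(\kappa)}=\frac\alpha{\beta_1}.
\end{equation}
The left side increases from $0$ to $\infty$, so the root is unique and depends continuously on $(\alpha,\beta_1)$.

\begin{lemma}\label{similar}
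There is a smooth increasing concave function $v$ on $[0,\infty)$ with $v(0)=0$, $v(\infty)=\alpha$ and $v'(0)=\kappa(\alpha,\beta_1)$, such that $V(\zeta,\tau)=v(\nu\zeta/\sqrt\tau)$ solves
\[V_\tau=\frac{(2\beta_1+V)^2}{2\nu^2}V_{\zeta\zeta}.\]
\end{lemma}
\begin{proof}
We need $(2\beta_1+v)^2v''(y)+yv'(y)=0$. Put $q=\alpha/N(\kappa)$, and for $s\le\kappa$ define
\[f(s)=2\beta_1+\alpha-qN(s),\qquad y(s)=qN'(s)-sf(s).\]
Then $y'=-f<0$ and $y(-\infty)=\infty$, while $y(\kappa)=0$ by \eqref{kappa}. Set $v(y(s))=f(s)-2\beta_1$. Differentiation gives
\[v'=\frac{qN'}f,\qquad v''=\frac{v'}{f^2}\,(sf-qN')=-\frac{yv'}{f^2}.\]
At $s=\kappa$ we get $v=0$ and $v'=\kappa$. As $s\to-\infty$ we get $v\to\alpha$.
\end{proof}

\begin{theorem}[Blow-up of the price]\label{spike}
Assume \eqref{init}, $\Pi=\infty$ and $\alpha>0$, and let $\kappa=\kappa(\alpha,\beta(T))$. Then
\[\lim_{t\to T}\sqrt{T-t}\;S_t=m\nu\kappa,\qquad\lim_{t\to T}\frac{\ell(t)}{\sqrt{T-t}}=\nu\kappa .\]
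\end{theorem}
\begin{proof}
\textbf{Step 1.} Put $\zeta=1-z$, $\tau=T-t$, $\beta_1=\beta(T)$ and $U=\alpha-e^{r\tau}G$. Then
\[U_\tau=\frac{\rho^2}{2\nu^2}U_{\zeta\zeta},\qquad0\le U\le\alpha,\qquad U(0,\tau)=0,\qquad U(\zeta,0)=\alpha,\]
and $S_t=me^{-r\tau}U_\zeta(0,\tau)$. We have $\rho=H-e^{-r\tau}(\alpha-U)$, and $H$ is continuous at the corner with value $\alpha+2\beta_1$. So for small $\varepsilon>0$ there are $\zeta_0,\tau_0>0$ with
\begin{equation}\label{near}
|\rho-2\beta_1-U|\le2\varepsilon\quad\text{on }[0,\zeta_0]\times(0,\tau_0].
\end{equation}
Let $V^\pm$ be the functions of Lemma \ref{similar} for the parameters $(\alpha\pm\varepsilon,\beta_1\mp\varepsilon)$. After reducing $\tau_0$, we have $V^+(\zeta_0,\tau)\ge\alpha$ and $U(\zeta_0,\tau)\ge\alpha-\varepsilon$ for $\tau\le\tau_0$.

\textbf{Step 2.} Let $0<\iota<\zeta_0$. The function $U(\zeta,\tau)-V^+(\zeta+\iota,\tau)-\iota\tau$ is nonpositive for $\zeta=0$, for $\zeta=\zeta_0$, and for all small $\tau$. At a positive maximum we would have $U_{\zeta\zeta}\le V^+_{\zeta\zeta}\le0$ and, by \eqref{near}, $\rho\ge2(\beta_1-\varepsilon)+V^+$. These give $U_\tau\le V_\tau^+$, whereas $U_\tau\ge V_\tau^++\iota$ at such a point. So the function is nonpositive.

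Similarly, $V^-(\zeta-\iota,\tau)-U(\zeta,\tau)-\iota\tau$ is nonpositive for $\zeta=\iota$, for $\zeta=\zeta_0$, and for all small $\tau$. At a positive maximum we would have $U_{\zeta\zeta}\ge V^-_{\zeta\zeta}$ and $\rho\le2(\beta_1+\varepsilon)+V^-$. Since $V^-_{\zeta\zeta}\le0$, these give $U_\tau\ge V_\tau^-$, again a contradiction. Letting $\iota\to0$, we obtain $V^-\le U\le V^+$ on $[0,\zeta_0]\times(0,\tau_0]$.

\textbf{Step 3.} All three functions vanish at $\zeta=0$. Hence for $\tau\le\tau_0$,
\[\kappa(\alpha-\varepsilon,\beta_1+\varepsilon)\le\frac{\sqrt\tau}\nu\,U_\zeta(0,\tau)\le\kappa(\alpha+\varepsilon,\beta_1-\varepsilon).\]
This proves the first limit. Since $\ell(T)=0$, Lemmas \ref{lemY} and \ref{lemH} give
\[\ell(t)=\frac12\int_t^T(H+G)_z(1,s)\,ds=\frac1{2m}\int_t^TS_s\,ds+O(T-t),\]
and the second limit follows.
\end{proof}

The constant $\kappa$ depends only on the ratio of abatement to auction supply at the compliance date. For example, $\kappa\approx0.31$ when the two rates are equal.

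\subsection{The Cost of Forbidding Resale}

Auction payments are transfers to the regulator, so the social cost of meeting the cap is $K$. Let $K_\nu(x)$ be its equilibrium value when $\xi\equiv x$, and let $K_0(x)$ be the cost \eqref{K0} with resale.

\begin{theorem}\label{cost}
Let $\Pi=\infty$ and $\xi\equiv x>B$, so that $\alpha_0=(x-B)/R$. As $\nu\to0$,
\[K_\nu(x)-K_0(x)=m\nu^2e^{-rT}\log\Big(1+\frac{\alpha_0}{2\beta(T)}\Big)+O(\nu^4).\]
\end{theorem}
\begin{proof}
Write $\alpha_\nu(y)$ and $\alpha_0(y)$ for $\alpha$ and $\alpha_0$ when $\xi\equiv y$. Apply \eqref{gap} at $\xi\equiv y$ to the equilibrium strategy for $y+\delta$. Both strategies have mean purchase rate $\beta$, so the payments cancel and
\[K_\nu(y+\delta)\ge K_\nu(y)+me^{-rT}\alpha_\nu(y)\,\delta .\]
Thus $K_\nu$ is convex with subgradient $me^{-rT}\alpha_\nu$. By \eqref{alpha}, $\alpha_\nu$ and $K_\nu$ vanish for $y\le B-\nu^2/c$. Since $K_0'=me^{-rT}\alpha_0$, we obtain
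\[K_\nu(x)-K_0(x)=me^{-rT}\int_{B-\nu^2/c}^x\big(\alpha_\nu(y)-\alpha_0(y)\big)\,dy .\]
The integrand lies between $0$ and $\nu^2/(cR)$, so the part $y\le B$ contributes $O(\nu^4)$.

For $B\le y\le x$, Lemma \ref{lemH} and $H\ge cz$ give $|z/H(z,T)-1/h(T)|\le C\nu^2/\sqrt z$. Hence, by \eqref{alpha},
\[R(\alpha_\nu-\alpha_0)=\frac{\nu^2}{\alpha_\nu+2\beta(T)}+O(\nu^4)=\frac{\nu^2}{\alpha_0+2\beta(T)}+O(\nu^4),\]
uniformly in $y$. Integrating with $dy=R\,d\alpha_0$ completes the proof.
\end{proof}

\section{Aggregate Risk}\label{s6}

To obtain a random price, we add a shock common to all enterprises. Work on a product $\Omega^0\times\Omega^1$, where $\Omega^0$ carries a Brownian motion $W$ with augmented filtration $(\F_t^0)$, and $\Omega^1$ carries $(\xi,Z)$. Now $(\F_t)$ is generated by $(\xi,Z,W)$, and $\E^1$ denotes integration over $\Omega^1$. We add $\nu_0W_t$ to the right side of \eqref{state}.

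In Definition \ref{eq} we now put $\bar b=\E^1b$, and a price is a nonnegative right-continuous $(\F^0_t)$-adapted process on $[0,T)$. As in the frictionless theory \cite{CFH}, we start from the planner's problem.

\begin{theorem}\label{common}
Let $\Pi<\infty$, $\nu,\nu_0>0$ and $\E|\xi|<\infty$. Let $\beta$ be bounded, strictly positive and $(\F_t^0)$-progressively measurable. Then an equilibrium exists, and its price and abatement rate are unique. The discounted price is a submartingale, and $t\mapsto\E[e^{-rt}S_t]$ is strictly increasing on $[0,T)$.
\end{theorem}
\begin{proof}
\textbf{Step 1: the price.} We have $K(a,b)=\max_\eta L(a,b,\eta)$, where
\[L(a,b,\eta)=\E\Big[\int_0^Te^{-rt}\frac m2a^2dt+\eta X_T\Big]\]
and $\eta$ ranges over the $\F_T$-measurable variables with $0\le\eta\le e^{-rT}\Pi$. This set is convex and weakly-$*$ compact. The function $L$ is affine and continuous in $\eta$, and convex in $(a,b)$. By the minimax theorem \cite{Fan}, there is an $\eta$ with $\inf K=\inf L(\cdot,\cdot,\eta)$, where both infima are over feasible strategies.

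Put $Q_t=\E[\eta\mid\F_t]$, $a_t^*=e^{rt}Q_t/m$ and $\mathcal E_t=\xi+\nu Z_t+\nu_0W_t$. Completing the square gives, for every strategy,
\begin{equation}\label{L}
L(a,b,\eta)=j+\frac m2\E\int_0^Te^{-rt}(a-a^*)^2dt-\E\int Q\,db,
\end{equation}
where $j=\E[\eta\mathcal E_T]-\frac1{2m}\E\int_0^Te^{rt}Q^2dt$.

Let $\hat P_t=\lim_{k\to\infty}(\E^1Q_t^k)^{1/k}$ be the essential supremum of $Q_t$ over $\Omega^1$. For $s<t$ we have $Q_s\le\E[\hat P_t\mid\F_s]=\E[\hat P_t\mid\F_s^0]$. So $\hat P$ is a bounded $(\F_t^0)$-submartingale. Its right-continuous regularization $P$ is a submartingale with $P\ge Q$, and $P_t=\hat P_t$ almost surely for all but countably many $t$. Set $S_t=e^{rt}P_t$.

Every feasible $b$ has $\E\int Q\,db\le\E\int P\beta\,dt$. The feasible choices $db=\beta e^{kQ}(\E^1e^{kQ})^{-1}dt$ approach equality as $k\to\infty$. Hence $\inf K=j-\E\int P\beta\,dt$, and for feasible strategies
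\begin{equation}\label{coer}
K(a,b)\ge\inf K+\frac m2\E\int_0^Te^{-rt}(a-a^*)^2dt .
\end{equation}

\textbf{Step 2: existence.} Take a feasible minimizing sequence $(a^n,b^n)$ for $K$. By the Koml\'os-type lemma \cite[Lemma A1.1]{DS}, an $L^1$-bounded sequence of nonnegative variables has forward convex combinations that converge almost surely. Since $K$ is convex, we may thus assume that $b_t^n\to b_t^*$ almost surely for rational $t$ and for $t=T$. By \eqref{coer}, $a^n\to a^*$ in $L^2$.

Fatou's lemma gives $\E^1(b_t^*-b_s^*)\le\int_s^t\beta\,dt'$. So $b^*$ extends to a feasible purchase process. Fatou's lemma also gives $K(a^*,b^*)=\inf K$. Therefore
\[J_S(a^*,b^*)=j-\E\int P\,(\beta\,dt-d\bar b^*)\le j .\]
On the other hand, \eqref{L} shows that every strategy satisfies
\[J_S(a,b)=j+\frac m2\E\int_0^Te^{-rt}(a-a^*)^2dt+\E\int(P-Q)\,db+\E[e^{-rT}\Pi X_T^+-\eta X_T]\ge j .\]
So $(a^*,b^*)$ is optimal and the market clears on $\{S>0\}$. We also obtain $(P-Q)\,db^*=0$, and $\eta=0$ on $\{X_T^*<0\}$.

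\textbf{Step 3: uniqueness.} Let $(\tilde S,a,b)$ be an equilibrium. At the price $\tilde S$, the purchases $b$ cost $\E\int\tilde P\beta\,dt<\infty$, and $b^*$ costs no more. So $K(a,b)\le K(a^*,b^*)$, and $a=a^*$ by \eqref{coer}. The proof of Lemma \ref{foc} applies without change. It gives $\tilde P_t\ge\hat P_t$ and $\E\int_0^t\tilde P\beta\,ds\le\E\int_0^tP\beta\,ds$. By right-continuity, $\tilde S=S$.

\textbf{Step 4: strict growth.} Suppose that $\E P_s=\E P_t$ for some $s<t<T$. Then $P$ is a martingale on $[s,t]$. Take $t'\in(s,t)$ and put $\Delta=b^*_{t'}-b^*_s$. We have
\[\E[(P_t-Q_t)\Delta]=\E\int_{(s,t']}(P-Q)\,db^*=0 .\]
Since $X_T^*\le\mathcal E_T$, the variable $\eta$ vanishes on $\{\mathcal E_T<0\}$. Therefore, on $\{\Delta>0\}$,
\[P_t=Q_t\le\Pi\,N\Big(\frac{\mathcal E_t}{\sqrt{(\nu^2+\nu_0^2)(T-t)}}\Big).\]
The increment $Z_t-Z_{t'}$ is unbounded below and independent of $(\Delta,P_t,\xi,Z_{t'},W_t)$. So $P_t=0$ on $\{\Delta>0\}$, and
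\[\E\int_s^{t'}P\beta\,ds'=\E\int_{(s,t']}P\,db^*=\E[P_t\Delta]=0 .\]
As $P\ge Q\ge0$ and $\beta>0$, this forces $\eta=0$. Then $a^*=0$ and $\inf K=0$, so $X_T^*\le0$. Applying $\E^1$ gives $\E\xi+\nu_0W_T\le\int_0^T\beta\,dt$ almost surely, which is impossible because $\beta$ is bounded.
\end{proof}

\section{Concluding remarks}

We have turned the control problem of \cite{CDHL} into a market model. Since allowances cannot pass between enterprises, the price is the highest marginal abatement cost in the population. Each discounted marginal cost is a martingale, but their maximum has a rising mean, and this explains growth above the discount rate. Without aggregate risk, the rank system gives a smooth purchase boundary. Under a hard cap it also gives the exact blow-up rate of a nonzero price and, for identical enterprises, the leading cost of the ban at small volatility.

With a common shock we have proved less. The regularity of the purchase boundary and the behavior of the price under a hard cap remain open in that case, as does the passage from finitely many enterprises to the continuum.

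\begin{thebibliography}{99}
\small
\bibitem{AB} R. A\"id and S. Biagini, \emph{Optimal dynamic regulation of carbon emissions market}, Math. Finance, 33 (2023), pp. 80--115.
\bibitem{ACF} R. A\"id, F. Cannerozzi, and G. Ferrari, \emph{A stationary mean-field model for carbon market stability reserve}, arXiv:2610.33132, 2026.
\bibitem{AtB} R. Atar and A. Budhiraja, \emph{On free boundary problems for the Atlas model}, arXiv:2507.15479, 2025.
\bibitem{BLTW} N. Borri, Y. Liu, A. Tsyvinski, and X. Wu, \emph{Trading frictions in dynamic cap-and-trade markets}, arXiv:2606.03767, 2026.
\bibitem{CDSS} M. Cabezas, A. Dembo, A. Sarantsev, and V. Sidoravicius, \emph{Brownian particles with rank-dependent drifts: out-of-equilibrium behavior}, Comm. Pure Appl. Math., 72 (2019), pp. 1424--1458.
\bibitem{CFH} R. Carmona, M. Fehr, and J. Hinz, \emph{Optimal stochastic control and carbon price formation}, SIAM J. Control Optim., 48 (2009), pp. 2168--2190.
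\bibitem{CFHP} R. Carmona, M. Fehr, J. Hinz, and A. Porchet, \emph{Market design for emission trading schemes}, SIAM Rev., 52 (2010), pp. 403--452.
\bibitem{CDHL} X. Chen, Y. Dong, W. Huang, and J. Liang, \emph{Optimal carbon emission control with allowances purchasing}, arXiv:2407.08477, 2024.
\bibitem{DS} F. Delbaen and W. Schachermayer, \emph{A general version of the fundamental theorem of asset pricing}, Math. Ann., 300 (1994), pp. 463--520.
\bibitem{Fan} K. Fan, \emph{Minimax theorems}, Proc. Natl. Acad. Sci. USA, 39 (1953), pp. 42--47.
\bibitem{FT} M. Fujii and A. Takahashi, \emph{A mean field game approach to equilibrium pricing with market clearing condition}, SIAM J. Control Optim., 60 (2022), pp. 259--279.
\bibitem{GS} D. A. Gomes and J. Sa\'ude, \emph{A mean-field game approach to price formation}, Dyn. Games Appl., 11 (2021), pp. 29--53.
\bibitem{HK} J. M. Harrison and D. M. Kreps, \emph{Speculative investor behavior in a stock market with heterogeneous expectations}, Quart. J. Econ., 92 (1978), pp. 323--336.
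\bibitem{JT} S. Janson and J. Tysk, \emph{Volatility time and properties of option prices}, Ann. Appl. Probab., 13 (2003), pp. 890--913.
\bibitem{Jet} P. Jettkant, \emph{The Atlas model and SDEs with boundary interaction}, arXiv:2511.17486, 2025.
\bibitem{Lie} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.
\bibitem{MPS} A. M. Meirmanov, V. V. Pukhnachov, and S. I. Shmarev, \emph{Evolution Equations and Lagrangian Coordinates}, de Gruyter, 1997.
\bibitem{Mon} W. D. Montgomery, \emph{Markets in licenses and efficient pollution control programs}, J. Econom. Theory, 5 (1972), pp. 395--418.
\bibitem{Nel} E. Nelson, \emph{Dynamical Theories of Brownian Motion}, Princeton University Press, 1967.
\bibitem{Rub} J. D. Rubin, \emph{A model of intertemporal emission trading, banking, and borrowing}, J. Environ. Econom. Management, 31 (1996), pp. 269--286.
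\bibitem{Sch} S. M. Schennach, \emph{The economics of pollution permit banking in the context of Title IV of the 1990 Clean Air Act Amendments}, J. Environ. Econom. Management, 40 (2000), pp. 189--210.
\bibitem{SFJ} A. Shrivats, D. Firoozi, and S. Jaimungal, \emph{A mean-field game approach to equilibrium pricing in solar renewable energy certificate markets}, Math. Finance, 32 (2022), pp. 779--824.
\bibitem{Sta} R. N. Stavins, \emph{Transaction costs and tradeable permits}, J. Environ. Econom. Management, 29 (1995), pp. 133--148.
\bibitem{TT} W. Tang and L.-C. Tsai, \emph{Optimal surviving strategy for drifted Brownian motions with absorption}, Ann. Probab., 46 (2018), pp. 1597--1650.
\end{thebibliography}

\end{document}
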